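# Sharp Conditions on the Age of the Center in Iterative Proximal-Point Algorithms for Monotone Nash Games

Claude

*Autonomous unpublished manuscript*

*Abstract*—The iterative proximal-point scheme of Kannan and Shanbhag centers its proximal term at the previous iterate, and its convergence theory requires strict monotonicity. We ask how old the center must be for this requirement to disappear. Strategy sets are compact, convex and finite-dimensional, the proximal weight is fixed, and the steplengths $\gamma_k$ are square summable but not summable. For any centering rule, common to the players, that eventually abandons each past iterate, we prove that convergence in all monotone games is equivalent to convergence of a family of scalar linear recursions. This yields exact criteria. If the age $\tau_k$ of the center, measured in accumulated steplength, tends to zero, the criterion is $\sum\gamma_k\tau_k^2=\infty$. In particular, no lag of $O(k^{1/4})$ iterations suffices with nonincreasing steplengths. For $\gamma_k=(k+1)^{-a}$, $\frac12<a<1$, and lags $\lceil\kappa k^b\rceil$, $0\le b<1$, the scheme converges in all monotone $L$-Lipschitz games exactly when $(3a-1)/2\le b\le(2a+1)/3$ and, if $b=a$, also $\kappa L<2\pi$.

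## I. INTRODUCTION

Suppose that each of $N$ players minimizes a differentiable cost $f_i(x_i;x_{-i})$, convex in its own decision $x_i$, over a nonempty compact convex set $K_i\subset\mathbb R^{n_i}$. With
$$K=\prod_{i=1}^N K_i,\qquad F=(\nabla_{x_i}f_i)_{i=1}^N,$$
the Nash equilibria form the solution set $X^*$ of the variational inequality $\mathrm{VI}(K,F)$. For $0<L\le\infty$, let $\mathcal G_L$ be the class of these games, of any dimension, in which $F$ is continuous, monotone and $L$-Lipschitz on $K$. The class $\mathcal G_\infty$ asks for continuity and monotonicity only. We study the scheme
$$z_{k+1}=\Pi_K\big(z_k-\gamma_k\big(F(z_k)+\theta(z_k-z_{\sigma(k)})\big)\big),\tag{1}$$
where $\sigma(k)\le k$ indexes the *center*. Each player takes one projection step per iteration.

The choice $\sigma(k)=k-1$ is the iterative proximal-point (IPP) scheme of Kannan and Shanbhag [10]. They designed it to avoid the inner loops of the classical proximal method, and proved convergence when $F$ is strictly monotone, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. The stochastic version in [11] also assumes strict monotonicity. The classical method needs no such assumption, but it keeps each center until a regularized game has been solved. Our aim is to locate the boundary between these two situations.

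Several lines of work bear on this question. The IPP term is a negative momentum term, whose behavior under simultaneous and alternating updates is studied in [9], [15]. That work suggests that a lag of one is too short. Periodically refreshed centers are used in [12] and [1]. The deterministic last-iterate rate in [1] uses a constant steplength and epochs of length $\Theta(\log T)$ for a horizon $T$, long enough to solve each regularized game accurately. Gadjov and Pavel [8] show that unconstrained continuous-time gradient play converges in monotone games when the center is a low-pass filtered copy of the state. A term $\theta(z(t)-z(t-\tau))$ is also the delayed feedback of Pyragas [13]. To our knowledge, no necessary and sufficient condition on the center in (1) has been given.

We call $d_k=k-\sigma(k)$ the *lag* and $\tau_k=\sum_{j=\sigma(k)}^{k-1}\gamma_j$ the *age* of the center. Under the steplength conditions of [10], and provided $\sigma(k)\to\infty$, we prove the following.

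1) Convergence throughout $\mathcal G_L$ is decided by scalar linear recursions indexed by a frequency $\omega\in[0,L]$ (Theorem 1).

2) For bounded ages, however irregular, it holds if and only if $\sum_k\gamma_k(1-\cos\omega\tau_k)=\infty$ for all $\omega\in(0,L]$ (Theorem 3). Thus strict monotonicity cannot be removed for any bounded lag. It can be removed, however, with ages that tend to zero.

3) For ages that grow to infinity along a concave function $\tau(t)$ of the accumulated steplength, with slope at most $1/2$, the iterates always approach $X^*$. They converge in every game if and only if $\int^\infty\tau(t)^{-3}dt=\infty$ (Theorem 5). A center can therefore also be too old.

4) For centers held fixed over epochs of accumulated steplength $\ell_n$, the criterion is $\sum\ell_n^3=\infty$ (Proposition 6).

The results are asymptotic and give no rates. They concern a fixed weight $\theta$, so the modified scheme of [10], with $\theta_k=c/\gamma_k$, is not covered.

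Section II fixes the setting, and Section III proves the reduction. Sections IV and V treat bounded and unbounded ages. Section V ends with the exact range of admissible power-law lags.

## II. PRELIMINARIES

The following is in force throughout.

*Assumption 1:* (A1) We have $\theta>0$, $\gamma_k>0$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. The integers $\sigma(k)$ satisfy $0\le\sigma(k)\le k$ and $\sigma(k)\to\infty$.

Put $t_k=\sum_{j<k}\gamma_j$ and $c_k=\theta\gamma_k$, so that $\tau_k=t_k-t_{\sigma(k)}$. Three kinds of centering rule will recur.

a) *Case 1:* $d_k=1$ for $k\ge1$, which is the IPP scheme.

b) *Case 2:* $d_k=\lceil\kappa k^b\rceil$ for large $k$, which is a sliding center.

c) *Case 3:* $\sigma(k)=k_n$ for $k_n\le k<k_{n+1}$, where $0=k_0<k_1<\cdots$. The center is then fixed over epochs.

As is usual for recursions with memory, we allow an arbitrary initial segment. A *run* is a sequence in $K$ that satisfies (1) from some index on. The scheme is *convergent on* $\mathcal G_L$ if every run in every game of $\mathcal G_L$ converges to an equilibrium. Proposition 2 shows that counterexamples can be started from a single point, except possibly at the borderline frequency $\omega=L$.

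For finite $\omega\ge0$, the *test recursion* in $\mathbb C$ is
$$x_{k+1}=x_k-i\omega\gamma_kx_k-c_k(x_k-x_{\sigma(k)}).\tag{$\mathrm T_\omega$}$$
A *solution* satisfies it from some index on, and $(\mathrm T_\omega)$ is *convergent* if all its solutions converge. For $\omega>0$ the limit can only be zero, because $\sum\gamma_k=\infty$. We write $x^{(j)}$ for the sequence that vanishes before index $j$, equals $1$ at $j$, and satisfies $(\mathrm T_\omega)$ for $k\ge j$. Every solution is a finite linear combination of the $x^{(j)}$.

Starting indices $l,m$ in our estimates are always so large that $c_k\le1/2$ from there on. The letter $C$ denotes constants independent of the indices. We set $m^-=\min_{k\ge m}\sigma(k)$, which tends to infinity with $m$, and
$$(\mathcal Du)_k=u_{k+1}-(1-c_k)u_k-c_ku_{\sigma(k)}.$$

*Lemma 1:* If $u$ is real, $e_k\ge0$ and $(\mathcal Du)_k\le e_k$ for $k\ge m$, then
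$$\sup_{k\ge m}u_k\le\max_{m^-\le j\le m}u_j+\sum_{j\ge m}e_j.$$

*Proof:* The running maximum of $u$ over $[m^-,k]$ increases by at most $e_k$ in step $k$. ■

*Lemma 2:* Let $x$ satisfy $(\mathrm T_\omega)$ for $k\ge m$, and let $\Gamma=\exp(\omega^2\sum\gamma_k^2)$. Then $\sup_{k\ge m}|x_k|\le\Gamma\max_{m^-\le j\le m}|x_j|$. If $\tilde x$ agrees with $x$ up to index $m$ and satisfies $(\mathrm T_\omega)$ for $k\ge m$ with additive errors $e_k$, then
$$\sup_k|x_k-\tilde x_k|\le\Gamma\sum_{k\ge m}|e_k|.$$

*Proof:* Since $|1-c_k-i\omega\gamma_k|\le1-c_k+\omega^2\gamma_k^2$, the running maximum $U_k$ of $|x-\tilde x|$ satisfies $U_{k+1}\le(1+\omega^2\gamma_k^2)U_k+|e_k|$. The same argument bounds $|x|$. ■

## III. REDUCTION TO THE TEST RECURSIONS

Let $H=F+N_K$, where $N_K$ is the normal cone. This operator is maximal monotone with domain $K$ [14]. By [2, Theorem 3.1], it generates a semigroup of nonexpansive maps $S_t:K\to K$. Each curve $t\mapsto S_tx$ has speed at most $\max_K\|F\|$, and its right derivative belongs to $-H(S_tx)$ at every $t$. The common fixed points of the $S_t$ are the equilibria.

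The next lemma is a finite-dimensional form of the description of limit sets due to Dafermos and Slemrod [7].

*Lemma 3:* For a game in $\mathcal G_L$, the set $\Omega=\bigcap_{t\ge0}S_t(K)$ is nonempty, compact and convex. There are a point $z^\circ$ in its relative interior $\operatorname{ri}\Omega$ and a skew-symmetric map $J$ of $V=\operatorname{span}(\Omega-z^\circ)$ such that $\|J\|\le L$,
$$J(x-z^\circ)\in H(x)\quad\text{for all }x\in\Omega,\qquad X^*=\Omega\cap(z^\circ+\ker J).$$

*Proof:* The sets $S_t(K)$ are compact and nested, so $\Omega\neq\emptyset$ and $S_t(\Omega)=\Omega$. A nonexpansive map of a compact metric space onto itself is an isometry [6, Section 1.6].

For $x,y\in\Omega$ and $\lambda\in[0,1]$, the point $S_t((1-\lambda)x+\lambda y)$ lies within $\lambda\|x-y\|$ of $S_tx$ and within $(1-\lambda)\|x-y\|$ of $S_ty$. It therefore equals $(1-\lambda)S_tx+\lambda S_ty$. Since $S_t(\Omega)=\Omega$, convex combinations of points of $\Omega$ lie in every $S_t(K)$. Hence $\Omega$ is convex, and $S_t$ is an affine isometry of $\Omega$ onto itself.

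Such a map fixes the centroid $z^\circ\in\operatorname{ri}\Omega$. Thus $S_tx=z^\circ+e^{-tJ}(x-z^\circ)$ on $\Omega$, with $J$ skew-symmetric. Differentiation at $t=0$ gives the inclusion. Fixed points lie in $\Omega$, which gives the formula for $X^*$.

Finally, let $P$ be the orthogonal projector onto $V$. For $x\in\operatorname{ri}\Omega$ we have $N_K(x)\perp V$, so $J(x-z^\circ)=PF(x)$. Hence $\|J\|\le L$. ■

We extend $J$ by zero on $V^\perp$. Given a run, put
$$y_k=(1-c_k)z_k+c_kz_{\sigma(k)}\in K,\qquad g_k=(y_k-z_{k+1})/\gamma_k.$$
Then $z_{k+1}=\Pi_K(y_k-\gamma_kF(z_k))$. It follows that $\|g_k\|\le\|F(z_k)\|$, and that $y_k-z_k$ and $z_{k+1}-z_k$ are $O(\gamma_k)$.

*Lemma 4:* For large $k$, uniformly over $x\in K$ and $v\in H(x)$,
$$\langle g_k-v,z_k-x\rangle\ge-C\gamma_k.\tag{2}$$
For large $l$ and all $k\ge l$,
$$\|z_k-S_{t_k-t_l}z_l\|^2\le C\sum_{j=l}^{k-1}\gamma_j\big(\gamma_j+\|z_j-z_{\sigma(j)}\|\big).\tag{3}$$

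*Proof:* The bounded vector $n_k=g_k-F(z_k)$ lies in $N_K(z_{k+1})$, and $v-F(x)\in N_K(x)$. By monotonicity, the left side of (2) is at least $\langle n_k,z_k-x\rangle\ge\langle n_k,z_k-z_{k+1}\rangle$. This proves (2).

Let $z(t)$ interpolate $z_j$ linearly at the times $t_j$, and let $x(t)=S_{t-t_l}z_l$. On $(t_j,t_{j+1})$ we have $\dot z=-g_j-\theta(z_j-z_{\sigma(j)})$. Applying (2) with $v=-\dot x(t)$ gives
$$\tfrac{d}{dt}\|z-x\|^2\le C\big(\gamma_j+\|z_j-z_{\sigma(j)}\|\big)$$
almost everywhere. Integration gives (3). ■

*Theorem 1:* Let (A1) hold and $0<L\le\infty$.

(a) Every run in every game of $\mathcal G_L$ satisfies $\operatorname{dist}(z_k,X^*)\to0$ if and only if $(\mathrm T_\omega)$ is convergent for all $\omega\in(0,L]$.

(b) The scheme is convergent on $\mathcal G_L$ if and only if $(\mathrm T_\omega)$ is convergent for all $\omega\in[0,L]$.

*Proof:* For necessity, take a nonconvergent solution of $(\mathrm T_\omega)$ and scale it so that $|x_k|\le1$. Let two players choose $u,v\in[-1,1]$, with costs $-\omega uv$ and $\omega uv$. Writing $z=u+iv$, we have $F(z)=i\omega z$, so $x$ is a nonconvergent run. If $\omega>0$, then $X^*=\{0\}$, and this run does not approach $X^*$.

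For sufficiency, fix a game, a run, a point $z^*\in X^*\cap\operatorname{ri}\Omega$ and a number $M\ge0$. Choose $\rho>0$ such that $z^*+w\in\Omega$ whenever $w\in V$ and $\|w\|\le\rho$. Define
$$\Phi_k=\|z_k-z^*\|^2+M\operatorname{dist}(z_k,X^*)^2,\qquad\delta_k=Pg_k-J(z_k-z^\circ).$$

*Step 1: a descent inequality.* Apply (2) with $x=z^*+w$ and $v=Jw$. Since $J$ is skew-symmetric and $J(z^*-z^\circ)=0$, we obtain $\langle g_k,z_k-z^*\rangle\ge\langle\delta_k,w\rangle-C\gamma_k$. Maximizing over $w$ gives
$$\langle g_k,z_k-z^*\rangle\ge\rho\|\delta_k\|-C\gamma_k.$$
Thus the dissipation controls, to first order, the deviation from the linear field $J$. Moreover,
$$\begin{aligned}\|z_{k+1}-z^*\|^2={}&(1-c_k)\|z_k-z^*\|^2+c_k\|z_{\sigma(k)}-z^*\|^2\\&-c_k(1-c_k)\|z_k-z_{\sigma(k)}\|^2-2\gamma_k\langle g_k,z_k-z^*\rangle+O(\gamma_k^2).\end{aligned}$$
Next, (2) with $x=\Pi_{X^*}(y_k)$ and $v=0$ gives $\operatorname{dist}(z_{k+1},X^*)^2\le\operatorname{dist}(y_k,X^*)^2+C\gamma_k^2$. The squared distance to $X^*$ is convex, so altogether
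$$(\mathcal D\Phi)_k\le-\tfrac{c_k}{2}\|z_k-z_{\sigma(k)}\|^2-2\rho\gamma_k\|\delta_k\|+C\gamma_k^2.\tag{4}$$

Let $\bar\Phi=\limsup\Phi_k$ and $\eta_m=\sup_{j\ge m^-}\Phi_j$, so that $\eta_m\to\bar\Phi$. Choose a subsequence with $\Phi_{k_\nu}\to\bar\Phi$ and $z_{k_\nu}\to\bar z$.

*Step 2: the point $\bar z$ lies in $\Omega$.* Fix $R>0$. For $k=k_\nu$, let $l$ be the largest index with $t_l\le t_k-R$. The numbers $u_j=\eta_l-\Phi_j$ are nonnegative for $j\ge l^-$. By (4),
$$u_{j+1}\ge(1-c_j)u_j+\tfrac{c_j}{2}\|z_j-z_{\sigma(j)}\|^2-C\gamma_j^2\qquad(j\ge l).$$
Since $\prod_{j=l}^{k-1}(1-c_j)\ge e^{-2\theta R-1}$, it follows that
$$e^{-2\theta R-1}\sum_{j=l}^{k-1}\tfrac{c_j}{2}\|z_j-z_{\sigma(j)}\|^2\le\eta_l-\Phi_k+C\sum_{j\ge l}\gamma_j^2.$$
The right side tends to zero as $\nu\to\infty$. By (3) and the Cauchy–Schwarz inequality, $\operatorname{dist}(z_{k_\nu},S_R(K))\to0$. As $R$ is arbitrary, $\bar z\in\Omega$.

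*Step 3: comparison with a linear recursion.* The vectors $\xi_k=P(z_k-z^\circ)$ satisfy
$$\xi_{k+1}=(1-c_k)\xi_k+c_k\xi_{\sigma(k)}-\gamma_kJ\xi_k-\gamma_k\delta_k.$$
Let $\xi^m$ agree with $\xi$ up to index $m$ and then follow this recursion with $\delta_k$ deleted. In a unitary eigenbasis of $J$, each coordinate of $\xi^m$, or its conjugate, solves some $(\mathrm T_\omega)$ with $\omega\le L$.

By Lemma 2, $r_k=\|\xi_k-\xi_k^m\|$ is bounded uniformly in $k$ and $m$. Since $\|(1-c_k)I-\gamma_kJ\|\le1-c_k+\|J\|^2\gamma_k^2$, we get $(\mathcal Dr)_k\le\gamma_k\|\delta_k\|+C\gamma_k^2$ for $k\ge m$. Together with (4), this gives $(\mathcal D(\Phi+2\rho r))_k\le C\gamma_k^2$. As $r$ vanishes up to index $m$, Lemma 1 yields
$$\Phi_k+2\rho r_k\le\eta_m+C\sum_{j\ge m}\gamma_j^2\qquad(k\ge m).$$
Take $k=k_\nu$ and note that $\bar z-z^\circ\in V$ by Step 2. We conclude that
$$\lim_{m\to\infty}\limsup_{\nu\to\infty}\|\bar z-z^\circ-\xi^m_{k_\nu}\|=0.\tag{5}$$

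*Step 4: conclusion.* Under the hypothesis of (a), $J\xi_k^m\to0$ as $k\to\infty$. Then (5) gives $J(\bar z-z^\circ)=0$, so $\bar z\in X^*$. Hence
$$M\limsup_k\operatorname{dist}(z_k,X^*)^2\le\bar\Phi=\|\bar z-z^*\|^2\le(\operatorname{diam}K)^2.$$
Letting $M\to\infty$ proves (a).

Under the hypothesis of (b), each $\xi^m$ has a limit $w^m$. Take $M=0$. By (5), $\bar z=z^\circ+\lim_mw^m$, and this equilibrium does not depend on the choice of $z^*$. Therefore
$$\limsup_k\|z_k-z^*\|=\|\bar z-z^*\|\quad\text{for all }z^*\in X^*\cap\operatorname{ri}\Omega.$$
Taking $z^*=\bar z+\epsilon(z^\circ-\bar z)$ and letting $\epsilon\downarrow0$ gives $z_k\to\bar z$. ■

The counterexamples above use a prescribed initial segment. The following construction lets the game generate it.

*Proposition 2:* Suppose that $(\mathrm T_\omega)$ is not convergent for some $\omega<L$. Then some game in $\mathcal G_L$ with affine $F$ has a nonconvergent run that satisfies (1) for all $k\ge0$.

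*Proof:* Some $x^{(j)}$ does not converge. If $j=0$, the planar game above suffices. Otherwise, add players $v^{(0)},\dots,v^{(j-1)}\in[0,1]$ to the planar variable $x\in[-1,1]^2$. Set $v^{(-1)}=0$ and $v^{(j)}=\operatorname{Re}x$, and define
$$F_x=i\omega x-\epsilon v^{(j-1)},\qquad F_{v^{(q)}}=b_q-\epsilon v^{(q-1)}+\epsilon v^{(q+1)}\quad(0\le q<j).$$
Here $\epsilon>0$ and $\omega+2\epsilon\le L$. The linear part is skew-symmetric with norm at most $L$. Giving each scalar player the cost "own variable times own component of $F$" thus defines a game in $\mathcal G_L$.

For small $\eta>0$, put $b_0=1$ and $b_q=\epsilon\eta^q-\eta^{q+1}/\gamma_{q-1}$ for $q\ge1$. Start from $v^{(0)}=\eta$, with all other variables zero. We claim that $v^{(q)}$ equals $\eta^{q+1}$ at time $q$ and vanishes at all other times, while $x=\epsilon\gamma_{j-1}\eta^jx^{(j)}$.

This follows by induction on time. The update of $v^{(q)}$ at step $q-1$ gives exactly $\eta^{q+1}$. At any other step $k$, its value before projection is at most $-\gamma_k(b_q-O(\eta^{q+1}))<0$, where the $O$-term is uniform in $k$. The variable $x$ receives a single impulse, at step $j-1$. It stays inside the square because $x^{(j)}$ is bounded. ■

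## IV. CENTERS OF BOUNDED AGE

In this section $\tau_k\le\bar\tau$ for all $k$, with $\bar\tau>0$. Let $G(k,j)=x_k^{(j)}$ for $\omega=0$. For any sequence $u$ and $k\ge m$, linearity gives
$$u_k=h_k+\sum_{j=m}^{k-1}G(k,j+1)(\mathcal Du)_j,\tag{6}$$
where $h$ agrees with $u$ up to index $m$ and then satisfies $\mathcal Dh=0$.

*Lemma 5:* The recursion $(\mathrm T_0)$ is convergent. There are $p,\lambda>0$ such that, for large $j$ and all $k\ge j$,
$$p\le G(k,j)\le1,\qquad|G(k,j)-G(\sigma(k),j)|\le Ce^{-\lambda(t_k-t_j)}.$$

*Proof:* Let $h$ be real, with $(\mathcal Dh)_k=0$ for $k\ge j$. For $n\ge j$, let $I_n$ be the smallest interval containing all $h_l$ with $t_n-\bar\tau\le t_l\le t_n$. It contains $h_{\sigma(n)}$ and $h_{n+1}$, so these intervals decrease.

Let $n'$ be the first index with $t_{n'}\ge t_n+\bar\tau$. For $n\le k\le n'$ we have $\prod_{l=n}^{k-1}(1-c_l)\ge p:=e^{-2\theta\bar\tau-1}$, and hence $h_k\in ph_n+(1-p)I_n$. This interval therefore contains $I_{n'}$, and so it contains $h_k$ for all $k\ge n$.

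Since $t_{n'}-t_n\le\bar\tau+1/(2\theta)$, the length of $I_k$ decays exponentially in $t_k-t_j$. In particular, $h$ converges. For $h=G(\cdot,j)$ we have $h_j=1$ and $I_j\subset[0,1]$, which gives the stated bounds. ■

*Theorem 3:* Let (A1) hold and $\sup_k\tau_k<\infty$. For $\omega>0$, the recursion $(\mathrm T_\omega)$ is convergent if and only if
$$\sum_k\gamma_k(1-\cos\omega\tau_k)=\infty.\tag{7}$$
Consequently, the scheme is convergent on $\mathcal G_L$ if and only if (7) holds for all $\omega\in(0,L]$.

*Proof:* For a solution $x$, put
$$a_k=|x_k-x_{\sigma(k)}|,\qquad\hat x_k=e^{i\omega t_k}x_k,\qquad\phi_k=|1-e^{i\omega\tau_k}|.$$
Condition (7) says that $\sum\gamma_k\phi_k^2=\infty$. Expanding $(\mathrm T_\omega)$ gives
$$(\mathcal D|x|^2)_k=-c_ka_k^2+O(\gamma_k^2),\tag{8}$$
$$\hat x_{k+1}-\hat x_k=-c_ke^{i\omega t_k}(x_k-x_{\sigma(k)})+O(\gamma_k^2),\tag{9}$$
where the constants depend on $x$ only through $\sup|x_k|$. We also have the identity
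$$e^{i\omega t_k}(x_k-x_{\sigma(k)})=\hat x_k-\hat x_{\sigma(k)}+(1-e^{i\omega\tau_k})\hat x_{\sigma(k)}.\tag{10}$$

Suppose that (7) holds. Insert (8) in (6). Since $G\ge p$ and $|x_k|^2\ge0$, we find $\sum\gamma_ka_k^2<\infty$. Each $G(\cdot,j)$ converges, so dominated convergence in (6) shows that $|x_k|$ has a limit $r$. By (9) and the Cauchy–Schwarz inequality, for large $k$,
$$|\hat x_k-\hat x_{\sigma(k)}|^2\le C\bar\tau\sum_{j=\sigma(k)}^{k-1}\gamma_j(a_j+\gamma_j)^2.$$
For fixed $j$, the indices $k$ with $\sigma(k)\le j<k$ have total steplength at most $\bar\tau+\max_k\gamma_k$. Hence $\sum\gamma_k|\hat x_k-\hat x_{\sigma(k)}|^2<\infty$. Now (10) gives $\sum\gamma_k\phi_k^2|x_{\sigma(k)}|^2<\infty$, which forces $r=0$.

Suppose that (7) fails. Then $\epsilon_m=\sum_{k\ge m}\gamma_k(\phi_k+\gamma_k)^2\to0$. Let $x_k=e^{-i\omega t_k}$ for $k\le m$, and continue by $(\mathrm T_\omega)$. By Lemma 2, $\sup|x_k|$ is bounded independently of $m$. By (9) and (10), $|(\mathcal D\hat x)_k|\le C\gamma_k(\phi_k+\gamma_k)$ for $k\ge m$. Since $\hat x=1$ up to index $m$, formula (6) and Lemma 5 give
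$$|\hat x_k-\hat x_{\sigma(k)}|\le C\sum_{j=m}^{k-1}e^{-\lambda(t_k-t_j)}\gamma_j(\phi_j+\gamma_j).$$
Both $\sum_{j<k}\gamma_je^{-\lambda(t_k-t_j)}$ and $\sum_{k>j}\gamma_ke^{-\lambda(t_k-t_j)}$ are uniformly bounded. The Cauchy–Schwarz inequality therefore yields $\sum_{k\ge m}\gamma_k|\hat x_k-\hat x_{\sigma(k)}|^2\le C\epsilon_m$. By (10), $\sum_{k\ge m}\gamma_ka_k^2\le C\epsilon_m$. Finally, (6) and (8) give
$$|x_k|^2\ge1-C\epsilon_m-C\sum_{j\ge m}\gamma_j^2\ge\tfrac12$$
for all $k$, once $m$ is large. This solution does not tend to zero.

The last assertion follows from Theorem 1 and Lemma 5. ■

*Corollary 4:* Let (A1) hold and $0<L\le\infty$.

(a) If $\tau_k\to0$, or if $\limsup\tau_k<2\pi/L$, the scheme is convergent on $\mathcal G_L$ if and only if $\sum\gamma_k\tau_k^2=\infty$.

(b) It is not convergent on $\mathcal G_L$ if the lags are bounded, or if $\gamma_k$ is nonincreasing and $d_k=O(k^{1/4})$.

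*Proof:* In (a), $1-\cos\omega\tau_k$ is eventually comparable to $\tau_k^2$ for each $\omega\in(0,L]$.

If $d_k\le d$, then $\sum\tau_k^2\le d^2\sum\gamma_k^2<\infty$. If $\gamma_k$ is nonincreasing, then $k\gamma_k^2$ is bounded. With $d_k=O(k^{1/4})$, it follows that $\gamma_kd_k^2$ is bounded and that $\tau_k\le d_k\gamma_{\lfloor k/2\rfloor}\to0$ for large $k$. Thus $\gamma_k\tau_k^2\le C\gamma_{\lfloor k/2\rfloor}^2$. In both cases $\tau_k\to0$ and the series in (a) converges. ■

The number $2\pi/L$ is also Yorke's lower bound for the periods of an $L$-Lipschitz vector field [16]. A center that is exactly one period old exerts no force on a periodic orbit.

## V. CENTERS OF UNBOUNDED AGE

### A. Sliding centers

When the age grows regularly, the oscillating test recursions converge and the obstruction moves to $\omega=0$.

*Assumption 2:* (A2) We have $\tau_k=\tau(t_k)+O(\gamma_k)$, where $\tau$ is a positive, concave $C^1$ function on a half-line, with $\tau'\le1/2$ and $\tau(t)\to\infty$.

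For $\tau(t)$ of order $t^q$, the threshold in the next theorem is $q=1/3$. After a change of time, this corresponds to the threshold $\alpha=1/2$ found by de Bruijn [4], [5] for the equation $x^{-\alpha}f'(x)+f(x)-f(x-1)=0$. We give a direct proof for all concave ages in (A2).

*Theorem 5:* Let (A1) and (A2) hold. Then $\operatorname{dist}(z_k,X^*)\to0$ for every run in every game of $\mathcal G_\infty$. For each $L\in(0,\infty]$, the scheme is convergent on $\mathcal G_L$ if and only if $\int^\infty\tau(t)^{-3}dt=\infty$.

*Proof:* By Theorem 1, it suffices to show that $(\mathrm T_\omega)$ is convergent for all $\omega>0$, and that $(\mathrm T_0)$ is convergent exactly when the integral diverges.

*Step 1: passage to continuous time.* Put $s(t)=t-\tau(t)$, so that $1/2\le s'<1$. Consider
$$\dot x=-i\omega x-\theta(x-x\circ s),\qquad t>T,\tag{11}$$
with $T$ large and Lipschitz data on $[s(T),T]$. Let $T_0=T$ and $T_{n+1}=s^{-1}(T_n)$, and write $\mathcal Eu=\dot u+\theta(u-u\circ s)$.

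Integration over the successive intervals $[T_n,T_{n+1}]$ gives a comparison principle. If $u$ is real and locally Lipschitz, $\mathcal Eu\le0$ almost everywhere on $(T,\infty)$, and $u\le0$ on $[s(T),T]$, then $u\le0$ throughout. If $x$ satisfies (11) with an additive error $e$, then $\mathcal E|x|\le|e|$. Solutions of (11) are thus bounded and Lipschitz, and an error $e$ changes them by at most $\int_T^\infty|e|$.

For $t\in[t_k,t_{k+1}]$ we have $s(t)=t_{\sigma(k)}+O(\gamma_k)$. Hence a solution of (11), sampled at the times $t_k$, satisfies $(\mathrm T_\omega)$ with errors $O(\gamma_k^2)$. Conversely, the linear interpolant of a solution of $(\mathrm T_\omega)$ satisfies (11) with an integrable error.

By Lemma 2 and the preceding estimate, a sufficiently late tail of a solution of either equation is arbitrarily close, uniformly, to a solution of the other. So $(\mathrm T_\omega)$ is convergent if and only if all solutions of (11) converge.

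*Step 2: a bound on the derivative.* Put $\tilde\tau=\tau\circ s^{-1}$, so that $\tilde\tau(t)=\tau(t+\tilde\tau(t))$. Concavity gives
$$s'\tilde\tau\le\tau\le\tilde\tau,\qquad0\le\tilde\tau'\le2\tau'.$$
For $w=1/(\tilde\tau+2/\theta)$, we obtain
$$w-s'\,(w\circ s)=\big(\tau-s'\tilde\tau+2\tau'/\theta\big)\,w\,(w\circ s)\ge2\tau'w^2/\theta,\qquad\dot w\ge-2\tau'w^2.$$
Hence $\dot w\ge-\theta w+\theta s'(w\circ s)$.

On the other hand, $v=\dot x$ satisfies $\dot v=-(\theta+i\omega)v+\theta s'(v\circ s)$ almost everywhere on $(T,\infty)$. Thus $\frac{d}{dt}|v|\le-\theta|v|+\theta s'|v\circ s|$. Suppose that $|v|\le Bw$ almost everywhere on $[s(T),T]$ and that $|v(T+)|\le Bw(T)$, as is true for some $B$. Integration over the intervals $[T_n,T_{n+1}]$ then gives
$$|\dot x(t)|\le Bw(t)\le B/\tau(t)\qquad(t>T).\tag{12}$$

In particular, $\dot x\to0$. By (11), $|\theta+i\omega|\limsup|x|\le\theta\limsup|x|$. For $\omega>0$ this forces $x\to0$.

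*Step 3: $\omega=0$ and $\int^\infty\tau^{-3}=\infty$.* It is enough to consider a real solution $h$. From (11),
$$\theta^{-2}\dot h^2=(h-h\circ s)^2=h^2\circ s-h^2-\theta^{-1}\tfrac{d}{dt}h^2.$$
Divide by $\tau$ and integrate over $[T,U]$. The last term has a bounded integral, by integration by parts. Concavity gives $\tau\circ s\le s'\tau$, so
$$\int_T^U\frac{h^2\circ s}{\tau}\le\int_T^U\frac{h^2\circ s}{\tau\circ s}\,s'=\int_{s(T)}^{s(U)}\frac{h^2}{\tau}.$$
It follows that $\int_T^\infty\dot h^2/\tau<\infty$.

By comparison, the ranges $h([T_n,T_{n+1}])$ are nested. If $h$ does not converge, their lengths are at least some $\delta>0$. Now $T_{n+1}-T_n=\tau(T_{n+1})\le2\tau(T_n)$, so the Cauchy–Schwarz inequality gives
$$\int_{T_n}^{T_{n+1}}\frac{\dot h^2}{\tau}\ge\frac{\delta^2}{\tau(T_{n+1})^2}\ge\frac{\delta^2}{8}\int_{T_n}^{T_{n+1}}\tau^{-3}.$$
Summing over $n$ gives a contradiction.

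*Step 4: $\omega=0$ and $\int^\infty\tau^{-3}<\infty$.* Take the initial data $h(t)=\exp(2\pi i(t-T)/\tau(T))$ on $[s(T),T]$. Then $\dot h(T+)=0$. For large $T$ we have $w\ge1/(3\tau(T))$ on this interval, so (12) holds with $B=6\pi$. Consequently,
$$\mathcal E(1-|h|^2)=\theta|h-h\circ s|^2=|\dot h|^2/\theta\le\frac{36\pi^2}{\theta\tau^2}.$$
The function $g(t)=36\pi^2\theta^{-2}\int_{s(T)}^t\tau^{-3}$ satisfies $\mathcal Eg\ge36\pi^2/(\theta\tau^2)$, because $\tau$ is increasing. By comparison, $|h|^2\ge1-g$.

For large $T$, we therefore have $|h|\ge1/2$ throughout and $|h-h\circ s|<1$ on $[T,\infty)$. Let $\psi$ be a continuous argument of $h$. The difference $\psi-\psi\circ s$ equals $2\pi$ at $T$ and is never an odd multiple of $\pi$. It thus stays in $(\pi,3\pi)$. If $h$ converged, its limit would be nonzero and $\psi$ would converge, which is impossible. ■

### B. Centers held fixed over epochs

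Case 3 is a proximal-point method with truncated inner loops. For the exact method with parameters $\lambda_n$, Brézis and Lions [3] proved convergence under $\sum\lambda_n^2=\infty$. Here the exponent is three, and the inner problems need not be solved to any prescribed accuracy.

*Proposition 6:* Let (A1) hold in Case 3, and put $\ell_n=t_{k_{n+1}}-t_{k_n}$. For each $L\in(0,\infty]$, the scheme is convergent on $\mathcal G_L$ if and only if $\sum_n\ell_n^3=\infty$.

*Proof:* Solutions of $(\mathrm T_0)$ are eventually constant. For $\omega>0$, let $\mu'=-i\omega\mu-\theta(\mu-1)$ with $\mu(0)=1$. Differentiating $|\mu|^2$ gives
$$1-|\mu(\ell)|^2=\theta\int_0^\ell e^{-\theta(\ell-u)}|1-\mu(u)|^2du.$$
We have $|1-\mu(u)|\sim\omega u$ as $u\to0$, and $\mu(u)\to\theta/(\theta+i\omega)\ne1$ as $u\to\infty$. So $1-|\mu(\ell)|^2$ is comparable to $\min(\ell,1)^3$.

Fix a large $n_0$. For $n\ge n_0$ and $k_n\le k\le k_{n+1}$, define
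$$\tilde x_k=\mu(t_k-t_{k_n})\prod_{q=n_0}^{n-1}\mu(\ell_q).$$
This sequence satisfies $(\mathrm T_\omega)$ with errors $O(\gamma_k^2)$, uniformly in $n_0$. By Lemma 2, a solution $x$ valid from index $k_{n_0}$ satisfies
$$\sup_{k\ge k_{n_0}}|x_k-x_{k_{n_0}}\tilde x_k|\le C|x_{k_{n_0}}|\sum_{k\ge k_{n_0}}\gamma_k^2.$$

If $\sum\ell_n^3=\infty$, then $\sum\min(\ell_n,1)^3=\infty$ and $\tilde x_k\to0$. Letting $n_0\to\infty$ shows that $x_k\to0$. If $\sum\ell_n^3<\infty$, then for large $n_0$ all the products have modulus at least $1/2$, and the solution with $x_{k_{n_0}}=1$ does not tend to zero. Theorem 1 completes the proof. ■

### C. Power-law parameters

*Theorem 7:* Let $\theta>0$ and $\gamma_k=(k+1)^{-a}$ with $1/2<a<1$. Let $d_k=\lceil\kappa k^b\rceil$ for large $k$, where $\kappa>0$ and $0\le b<1$. For $0<L\le\infty$, the scheme is convergent on $\mathcal G_L$ if and only if
$$\frac{3a-1}{2}\le b\le\frac{2a+1}{3}\qquad\text{and, when }b=a,\quad\kappa L<2\pi.$$
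Below this range, some run stays away from the unique equilibrium of a bilinear game. Above it, all runs approach $X^*$, but some do not converge.

*Proof:* Note that $(3a-1)/2<a<(2a+1)/3$.

If $b<a$, then $\tau_k$ is of order $k^{b-a}$ and tends to zero. The series in Corollary 4(a) is comparable to $\sum k^{2b-3a}$, which diverges exactly when $b\ge(3a-1)/2$. When it converges, the proof of Theorem 3 supplies the bilinear counterexample.

If $b=a$, then $\tau_k=\kappa+O(k^{a-1})$. Condition (7) holds when $\omega\kappa\notin2\pi\mathbb Z$. It fails at $\omega=2\pi/\kappa$, where the terms are $O(k^{a-2})$. Theorem 3 gives the condition $\kappa L<2\pi$.

If $b>a$, write $t_k=\Psi(k)+O(k^{-a})$, where $\Psi(u)=u^{1-a}/(1-a)+\text{const}$. For large $u$, define
$$\tau(\Psi(u))=\Psi(u)-\Psi(u-\kappa u^b)\sim\kappa u^{b-a}.$$
With $v=\kappa u^{b-1}$, differentiation gives
$$\tau'(\Psi(u))=1-(1-v)^{-a}(1-bv)=(b-a)v+O(v^2).$$
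This analytic function of $v$ is increasing near zero, so $\tau'$ eventually decreases to zero. Also $\tau_k=\tau(t_k)+O(\gamma_k)$, so (A2) holds. The integral $\int^\infty\tau^{-3}dt$ is comparable to $\int^\infty u^{2a-3b}du$, which diverges exactly when $b\le(2a+1)/3$. Theorem 5 now applies. ■

The exponent $1/4$ in Corollary 4(b) is therefore best possible. For any $b\in(1/4,1/2]$, choose $a\in(1/2,(2b+1)/3]$. The scheme with lag $\lceil k^b\rceil$ then converges in every game of $\mathcal G_\infty$, although the age of its center tends to zero.
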